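\documentclass{amsart}
\usepackage{amsmath, amssymb, amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\begin{document}
\title[Catalytic Power over Countably Infinite Alphabets]{R\'enyi Entropy and the Catalytic Power of\\Distributions over Countably Infinite Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A distribution $\cC$ is a catalyst for a pair of distinct distributions $(\cP,\cQ)$
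if $\cP\otimes\cC$ is majorized by $\cQ\otimes\cC$. For finitely supported
distributions this forces $H_\alpha(\cP)>H_\alpha(\cQ)$ at every order $\alpha>0$,
but the argument breaks down at orders where the R\'enyi entropy of $\cC$ is
infinite. We ask which of these inequalities a given distribution $\cC$ over
$\mathbb{Z}_+$ removes, when any finitely supported catalyst may be used along with
it. The answer is governed by a tail index $\alpha_u(\cC)\in[0,1]$, which is at most
the critical exponent of $\cC$ and can be smaller. If the critical exponent of $\cQ$
is below $\alpha_u(\cC)$, then the inequalities for $\alpha\geq\alpha_u(\cC)$ are
sufficient and those for $\alpha>\alpha_u(\cC)$ are necessary. In particular, on
finitely supported pairs, $\cC$ can replace every other catalyst if and only if
$\alpha_u(\cC)=1$. There are two distributions that have this property together,
although on such pairs neither alone adds anything to finitely supported catalysts.
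\end{abstract}
\maketitle

\section{Introduction}

R\'enyi entropies \cite{renyi} are additive over products of distributions and
monotone with respect to majorization. For this reason they appear as the
obstructions to catalytic transformations in entanglement theory and in
thermodynamics \cite{brandao,review}. For a probability distribution
$\cP=(p_1,p_2,\ldots)$ over the positive integers $\mathbb{Z}_+$ they are given by
\begin{equation}
 H_\alpha(\cP)=\frac{1}{1-\alpha}\log\sum_{n:\,p_n>0}p_n^\alpha,\qquad
 H_1(\cP)=H(\cP)=-\sum_{n:\,p_n>0} p_n\log p_n ,
\end{equation}
where $\alpha\in[0,\infty)\setminus\{1\}$ in the first formula. (Logarithms are
natural. Masses are listed in nonincreasing order, and distributions with the same
nonzero masses are identified.) We write $\cP\prec\cQ$, and say that $\cP$ is
\emph{majorized} by $\cQ$, if $\sum_{n\leq k}p_n\leq\sum_{n\leq k}q_n$ for all $k$.
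A distribution $\cC$ is a \emph{catalyst} for the pair $(\cP,\cQ)$ if
\begin{equation}
\label{eq_cat}
 \cP\otimes\cC\prec\cQ\otimes\cC ,
\end{equation}
where $\otimes$ denotes the product distribution.

\par Nielsen \cite{nielsen} showed that majorization decides the convertibility of
pure entangled states in finite dimension, and Jonathan and Plenio \cite{jp} found
that \eqref{eq_cat} can hold when $\cP\prec\cQ$ does not. The case of finitely
supported $\cP\neq\cQ$ and $\cC$ was settled by Turgut \cite{turgut} and Klimesh
\cite{klimesh} (see \cite{farooq} for extensions). Their criterion includes the
inequality
\begin{equation}
\label{eq_law}
 H_\alpha(\cP)>H_\alpha(\cQ)
\end{equation}
for every $\alpha>0$, which is obtained by cancelling $H_\alpha(\cC)$ from the two
sides of \eqref{eq_cat}.

\par Over an infinite alphabet this cancellation is not always possible.
Kova\v{c}evi\'c, Stanojevi\'c and \v{S}enk \cite{kss} introduced the \emph{region of
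convergence} and the \emph{critical exponent} of a distribution,
\begin{equation}
 \cR(\cC)=\{\alpha\geq0:H_\alpha(\cC)<\infty\},\qquad \alpha_c(\cC)=\inf\cR(\cC),
\end{equation}
and showed that every open or closed half-line with endpoint in $[0,1]$ is a region
of convergence. Below $\alpha_c(\cC)$ both sides of \eqref{eq_cat} have infinite
entropy, and nothing can be cancelled. This suggests the question studied here:
\emph{which of the inequalities \eqref{eq_law} does a given distribution $\cC$
really remove?} To isolate the effect of the infinite alphabet we regard finitely
supported catalysts as free. We thus ask for which pairs $\cC\otimes\cF$ is a
catalyst for some finitely supported $\cF$.

\par One might expect the answer to be given by $\alpha_c(\cC)$. This is so for
regular tails, but in general the relevant quantity is a smaller index
$\alpha_u(\cC)$, defined in Section \ref{sec_index}. In Section \ref{sec_power} we
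prove that, if $\alpha_c(\cQ)<\alpha_u(\cC)$, then \eqref{eq_law} for all
$\alpha\geq\alpha_u(\cC)$ is sufficient and \eqref{eq_law} for all
$\alpha>\alpha_u(\cC)$ is necessary. The single order $\alpha_u(\cC)$ is not decided
by the index alone. In Section \ref{sec_limit} we deduce that, for finitely supported
pairs, the universal catalysts are exactly those with $\alpha_u=1$, and that a
universal catalyst can be a product of two useless ones. Section \ref{sec_region}
treats the companion question in which only $\cR(\cC)$ is prescribed. There we get an
exact criterion for every region contained in $\cR(\cQ)$ with endpoint below $1$,
other than $[0,\infty)$, and an exact criterion for the existence of a catalyst when
$H(\cQ)<\infty$.

\par Infinite catalysts were first used by Daftuar \cite{daftuar}, who gave a pair
that has a geometric catalyst but no finite one. They are also mentioned as a
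direction for further work in \cite{klimesh}. The closest earlier result known to us
is due to Aubrun and Nechita \cite{an1}. For finitely supported $\cQ$ they considered
the set of finitely supported $\cP$ for which some catalyst exists, and described its
$\ell^1$ closure by the non-strict inequalities of orders $\alpha\geq1$ (see
\cite[Section 6]{an2} for infinite supports). Theorem \ref{th_universal} below
describes the set itself. Lipka-Bartosik and Skrzypczyk \cite{universal} studied many
copies of a given finite catalyst, allowing a small error. All relations in the
present paper are exact. Pomatto, Strack and Tamuz \cite{pst} showed that two random
variables with different finite means become stochastically ordered after adding
suitable independent noise, but their noise is built for the pair and is unbounded in
both directions. We have not found the question about a given infinite catalyst in
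the literature.

\par Several of our tools are borrowed. Placing the masses on a logarithmic scale
follows \cite{kuperberg,an1}, and a transform description of majorization for
infinite sequences is given in \cite{pp}. The use of positive multipliers goes back
to theorems of Poincar\'e and P\'olya on polynomials and underlies \cite{turgut}.
Log-concave multipliers, in the form of truncated Gaussians, appear in \cite{mpst}.
The geometric series of convolutions in Section \ref{sec_region} is a device of Ruzsa
and Sz\'ekely \cite{rs}, also used in \cite{pst}.

\section{Uniform critical exponent}
\label{sec_index}

A positive sequence $(s_n)$ is \emph{almost increasing} if there is a $\kappa>0$ such
that $s_k\geq\kappa s_n$ whenever $k\geq n$. For a distribution
$\cC=(c_1,c_2,\ldots)$ with infinite support, call
\begin{equation}
 \alpha_u(\cC)=\sup\left\{\alpha>0 : nc_n^\alpha \text{ is almost increasing}\right\}
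\end{equation}
the \emph{uniform critical exponent} of $\cC$. Here and below $\sup\emptyset=0$, and
we put $\alpha_u(\cC)=0$ if the support is finite. Up to a sign and a reciprocal,
this is one of the Matuszewska indices of $(c_n)$ \cite[Chapter 2]{bgt}.

\par If $nc_n^\alpha$ is almost increasing, then so is $nc_n^{\alpha'}$ for
$0<\alpha'<\alpha$, and $\sum_n c_n^\alpha$ diverges. Hence
\begin{equation}
 0\leq\alpha_u(\cC)\leq\alpha_c(\cC)\leq1 .
\end{equation}
We write $s_n\asymp t_n$ when $s_n/t_n$ is bounded away from $0$ and $\infty$.
Clearly, $c_n\asymp d_n$ implies $\alpha_u(\cC)=\alpha_u(\cD)$.

\begin{example}
\label{ex_regular}
Let $c_n\asymp n^{-\beta}\log^{s}(n+1)$, where $\beta>1$, or $\beta=1$ and $s<-1$.
Then $nc_n^\alpha$ is almost increasing for $\alpha<1/\beta$ and tends to zero for
$\alpha>1/\beta$, so $\alpha_u(\cC)=\alpha_c(\cC)=1/\beta$. For a geometric tail both
exponents are $0$. Thus the two exponents agree in all the examples of
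\cite[Section 2]{kss}.
\end{example}

\begin{example}
Fix $1<\beta<\beta'$. Let $s(t)=\beta'$ on the intervals $[2^k,2^k+k]$, $k\geq1$, let
$s(t)=\beta$ elsewhere, and let $c_n$ be proportional to
$\exp\big(-\int_0^{\log n}s(t)\,dt\big)$. Then $c_n=n^{-\beta+o(1)}$, so
$\alpha_c(\cC)=1/\beta$. The sequence $nc_n^\alpha$ is nondecreasing for
$\alpha\leq1/\beta'$, while for $\alpha>1/\beta'$ it drops by unbounded factors along
the exceptional intervals. So $\alpha_u(\cC)=1/\beta'$.
\end{example}

\begin{example}
\label{ex_gaps}
Say that $\cC$ is \emph{lacunary} if its support is infinite and the ratios
$c_n/c_{n+1}$ are unbounded. Comparing consecutive terms of $nc_n^\alpha$ shows that
a lacunary distribution has $\alpha_u(\cC)=0$, however heavy its tail is.
\end{example}

\par We shall need the index in terms of the points $x_n=-\log c_n$, taken over the
nonzero masses. Put
\begin{equation}
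 \nu_\cC=\sum_n\delta_{x_n},\qquad N(x)=\#\{n:x_n\leq x\},\qquad
 S_\alpha(x)=\sum_{n:\,x_n\leq x}c_n^\alpha .
\end{equation}

\begin{lemma}
\label{lem_index}
Let $\alpha>0$.
\begin{itemize}
\item[(a)] If $\alpha<\alpha_u(\cC)$, then there is a $\kappa>0$ such that
$N(y)\geq\kappa e^{\alpha(y-x)}N(x)$ for all $y\geq x$.
\item[(b)] If there are $K,T>0$ such that
$S_\alpha(x)\leq K\big(S_\alpha(x)-S_\alpha(x-T)\big)$ for all $x$, then
$\alpha\leq\alpha_u(\cC)$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) We may assume that $n=N(x)\geq1$. Let $k=N(y)+1$, so that $c_n\geq e^{-x}$ and
$c_k<e^{-y}$. Since $nc_n^\alpha$ is almost increasing, with a constant $\kappa'$
say, we get $2N(y)\geq k\geq\kappa' n(c_n/c_k)^\alpha\geq\kappa' e^{\alpha(y-x)}N(x)$.

(b) The hypothesis prevents $S_\alpha$ from being eventually constant, so the support
is infinite. Let $k\geq n$. If $c_k=c_n$, then $kc_k^\alpha\geq nc_n^\alpha$.
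Otherwise choose $x$ with $\max\{x_n,x_k-1\}\leq x<x_k$. Fewer than $k$ of the points
lie in $(x-T,x]$, so
\begin{equation}
 nc_n^\alpha\leq S_\alpha(x)\leq Kk\,e^{-\alpha(x-T)}\leq Ke^{\alpha(T+1)}\,kc_k^\alpha .
\end{equation}
Hence $nc_n^\alpha$ is almost increasing.
\end{proof}

\section{Catalysis as a convolution inequality}

Unless stated otherwise, functions in what follows are Borel, locally bounded and
zero on $(-\infty,0)$, and measures are positive, locally finite and carried by
$[0,\infty)$. Convolutions of such objects are always defined, commutative and
associative. We write
\begin{equation}
 \widehat{w}(\alpha)=\int_0^\infty w(x)e^{-\alpha x}\,dx,\qquad
 \widehat{\mu}(\alpha)=\int e^{-\alpha x}\,\mu(dx),
\end{equation}
and $w_+$, $w_-$ for the positive and negative parts of $w$. The value
$\widehat{w}(\alpha)$ is defined, possibly as $\pm\infty$, as soon as one of
$\widehat{w_+}(\alpha)$, $\widehat{w_-}(\alpha)$ is finite. We also put
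$e_a(x)=e^{ax}\one_{[0,\infty)}(x)$.

\par Note that $\widehat{\nu}_\cC(\alpha)=\sum_n c_n^\alpha$ and
$\nu_{\cC\otimes\cD}=\nu_\cC*\nu_\cD$. Conversely, every nonzero integer-valued
measure $\nu$ with $\widehat{\nu}(1)<\infty$ is a translate of some $\nu_\cC$: give
$\cC$ a mass proportional to $e^{-x}$ for each unit atom $x$ of $\nu$.

\begin{lemma}
\label{lem_g}
Let $\cP\neq\cQ$. There are a locally Lipschitz function $g$, vanishing on
$(-\infty,0]$, and a function $W$ that is nonnegative, nondecreasing and locally
Lipschitz on $[0,\infty)$, with the following properties.
\begin{itemize}
\item[(a)] $\cC$ is a catalyst for $(\cP,\cQ)$ if and only if $g*\nu_\cC\geq0$.
\item[(b)] $g+W$ is nondecreasing on $[0,\infty)$; in particular $g_-\leq W$.
\item[(c)] If $0<\alpha\in\cR(\cQ)$, then $\widehat{W}(\alpha)<\infty$, and
$\widehat{g}(\alpha)\in(-\infty,\infty]$ has the sign of
$H_\alpha(\cP)-H_\alpha(\cQ)$.
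\item[(d)] There are $\theta>0$ and an integer $j\neq0$ such that $g(x)=j(e^x-1)$ on
$[0,2\theta]$. If \eqref{eq_law} holds for all large $\alpha$, then $j>0$.
\end{itemize}
\end{lemma}
\begin{proof}
For all real $x$ let
\begin{equation}
\label{eq_G}
 G_\cP(x)=\sum_n\min\{p_ne^x,1\}=e^x-\sum_n(p_ne^x-1)_+ .
\end{equation}
This function is nondecreasing, at most $e^x$, and locally Lipschitz, because the
last sum is locally finite. Let $t$ be the largest positive number that occurs as a
mass with different multiplicities in $\cP$ and $\cQ$. Let $j$ be its multiplicity in
$\cQ$ minus that in $\cP$, and let $\xi=-\log t$. Define
\begin{equation}
 g(x)=G_\cP(x+\xi)-G_\cQ(x+\xi),\qquad W(x)=G_\cQ(x+\xi)\one_{[0,\infty)}(x).
\end{equation}
By \eqref{eq_G}, $g$ vanishes on $(-\infty,0]$ and has the form stated in (d). The
rest of (d) follows from $t^{-\alpha}\sum_n(q_n^\alpha-p_n^\alpha)\to j$ as
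$\alpha\to\infty$. Property (b) is immediate.

The partial sums of $\cP$ and the function $s\mapsto\sum_n(p_n-s)_+$ determine each
other in an order-preserving way:
\[
 \sum_n(p_n-s)_+=\max_{k\geq0}\Big(\sum_{n\leq k}p_n-ks\Big),\qquad
 \sum_{n\leq k}p_n=\inf_{s>0}\Big(ks+\sum_n(p_n-s)_+\Big).
\]
Hence $\cP\prec\cQ$ if and only if $G_\cP\geq G_\cQ$. Since
$G_{\cP\otimes\cC}(x)=\sum_nG_\cP(x-x_n)$, we obtain (a).

For $0<p\leq1$, direct integration gives
\begin{align*}
 \int_{\mathbb{R}}\min\{pe^x,1\}e^{-\alpha x}\,dx&=\frac{p^\alpha}{\alpha(1-\alpha)}
   &&(0<\alpha<1),\\
 \int_0^\infty\min\{pe^x,1\}e^{-x}\,dx&=p-p\log p,\\
 \int_{\mathbb{R}}(pe^x-1)_+e^{-\alpha x}\,dx&=\frac{p^\alpha}{\alpha(\alpha-1)}
   &&(\alpha>1).
\end{align*}
The first two formulas, and the bound $G_\cQ(x)\leq e^x$ when $\alpha>1$, show that
$\widehat{W}(\alpha)<\infty$ for $0<\alpha\in\cR(\cQ)$. For such $\alpha$, summing
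over the masses gives
\begin{equation}
 e^{-\alpha\xi}\,\widehat{g}(\alpha)=
 \begin{cases}
  \dfrac{\sum_np_n^\alpha-\sum_nq_n^\alpha}{\alpha(1-\alpha)}, & \alpha\neq1,\\[2mm]
  H(\cP)-H(\cQ), & \alpha=1,
 \end{cases}
\end{equation}
which proves (c).
\end{proof}

The notation $g$, $W$, $\theta$ will be kept throughout. The next statement is the
usual cancellation argument. Observe that it applies at $\alpha=1$ even when
$H(\cC)=\infty$.

\begin{proposition}
\label{prop_cancel}
Let $\cC$ be a catalyst for $(\cP,\cQ)$, $\cP\neq\cQ$. Then \eqref{eq_law} holds for
every positive $\alpha\in\cR(\cQ)$ with $\sum_nc_n^\alpha<\infty$.
\end{proposition}
\begin{proof}
The function $g*\nu_\cC$ is continuous and nonnegative. It is not identically zero,
because just to the right of $x_1$ it is a positive multiple of $g(x-x_1)$. So its
transform $\widehat{g}(\alpha)\sum_nc_n^\alpha$ is positive. (Fubini's theorem
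applies since $\widehat{g_-}(\alpha)<\infty$.)
\end{proof}

\par We now prepare for the converse. Let $I\subseteq(0,\infty)$ be an open or closed
half-line. Call a function $w$ \emph{admissible on $I$} if it is positive on some
interval $(0,\epsilon)$ and $\widehat{w_-}$ is finite on $I$.

\begin{lemma}
\label{lem_compact}
Let $w$ be admissible on $[a,\infty)$.
\begin{itemize}
\item[(a)] For all large $\alpha$, $\int_0^xw(y)e^{-\alpha y}\,dy>0$ for every
$0<x\leq\infty$.
\item[(b)] $\widehat{w}$ is lower semicontinuous on $[a,\infty)$.
\item[(c)] Suppose that $\widehat{w}>0$ on $[a,\infty)$, and that functions $w_k$,
admissible on $[a,\infty)$, increase pointwise to $w$. Then
$\widehat{w_k}>0$ on $[a,\infty)$ for all large $k$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) This is clear for $x\leq\epsilon$. For $x>\epsilon$ the integral is at least
$e^{-\alpha\epsilon/2}\int_0^{\epsilon/2}w-e^{-(\alpha-a)\epsilon}\,\widehat{w_-}(a)$,
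which is positive for large $\alpha$.

(b) Apply Fatou's lemma to $w_+$ and dominated convergence to $w_-$.

(c) By (a) there is an $A\geq a$ such that $\widehat{w_k}\geq\widehat{w_1}>0$ on
$[A,\infty)$. The sets $\{\alpha\in[a,A]:\widehat{w_k}(\alpha)>0\}$ are relatively
open by (b), increase with $k$, and cover $[a,A]$ by monotone convergence. By
compactness one of them is all of $[a,A]$.
\end{proof}

Convolving $w$ with a function that locally looks like $e^{\alpha x}$ multiplies that
function by roughly $\widehat{w}(\alpha)$. The next lemma exploits this by letting
$\alpha$ pass slowly through the orders at which $\widehat{w}$ is positive.

\begin{lemma}
\label{lem_mult}
Let $w$ be admissible on $I$, with $\widehat{w}>0$ on $I$, and let $a=\inf I$. There
is a continuous nonincreasing function $\sigma:[0,\infty)\to I$, tending to $a$ and
eventually equal to $a$ if $I$ is closed, such that
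\begin{equation}
 m(x)=\exp\Big(\int_0^x\sigma(y)\,dy\Big)\one_{[0,\infty)}(x)
\end{equation}
satisfies $w*m\geq0$.
\end{lemma}
\begin{proof}
Choose $A\in I$, $A\geq1$, for which the conclusion of Lemma \ref{lem_compact}(a)
holds. Choose $A=a_0\geq a_1\geq\cdots$ in $I$ tending to $a$, with $a_1=a$ if $I$ is
closed. Apply Lemma \ref{lem_compact}(c) to the functions
$e^{-1/T}w_+\one_{[0,T]}-w_-$, $T=1,2,\ldots$. This gives integers
$1\leq T_1\leq T_2\leq\cdots$ with
\begin{equation}
\label{eq_margin}
 e^{-1/T_k}\int_0^{T_k}w_+(y)e^{-\alpha y}\,dy>\widehat{w_-}(\alpha)
 \qquad\text{for all }\alpha\geq a_k .
\end{equation}
Put $z_{-1}=0$, $z_0=T_1$ and $z_k=z_{k-1}+AT_{k+1}^3$ for $k\geq1$. Let $\sigma=A$
on $[0,z_0]$, let $\sigma(z_k)=a_k$, and interpolate linearly.

For $0\leq x\leq z_0$ we have $w*m(x)=e^{Ax}\int_0^xw(y)e^{-Ay}\,dy\geq0$. Now let
$x\in[z_{k-1},z_k]$, $k\geq1$, and $\alpha=\sigma(x)\geq a_k$. Since $\sigma$ is
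nonincreasing,
\begin{equation}
 m(x-y)\leq m(x)e^{-\alpha y}\qquad(y\geq0).
\end{equation}
The interval $[x-T_k,x]$ lies in $[z_{k-2},z_k]$, where the slope of $\sigma$ is at
most $T_k^{-3}$ in absolute value. Therefore
\begin{equation}
 m(x-y)\geq m(x)e^{-\alpha y-1/T_k}\qquad(0\leq y\leq T_k).
\end{equation}
Using the upper bound with $w_-$ and the lower bound with $w_+$, we get $w*m(x)>0$
from \eqref{eq_margin}.
\end{proof}

\section{Catalytic power of a given distribution}
\label{sec_power}

We first show that the inequalities of orders between $\alpha_u(\cC)$ and
$\alpha_c(\cC)$ remain in force, although $H_\alpha(\cC)$ is infinite there. The idea
is to cancel a partial sum of $\sum_nc_n^\alpha$ in place of the whole series.

\begin{lemma}
\label{lem_partial}
Let $\alpha>\alpha_u(\cC)$. If $w*\nu_\cC\geq0$ and $\widehat{w_+}(\alpha)<\infty$,
then $\widehat{w}(\alpha)\geq0$.
\end{lemma}
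\begin{proof}
Let $J(t)=\int_0^tw(y)e^{-\alpha y}\,dy$ and $B=\widehat{w_+}(\alpha)$, so that
$J\leq B$. Suppose that $\widehat{w}(\alpha)\in[-\infty,0)$. Then there are
$\eta,T>0$ such that $J(t)\leq-\eta$ for $t\geq T$. For every $x$,
\begin{equation}
\begin{aligned}
 0\leq\int_{-\infty}^x(w*\nu_\cC)(y)e^{-\alpha y}\,dy
 &=\sum_{n:\,x_n\leq x}c_n^\alpha J(x-x_n)\\
 &\leq-\eta S_\alpha(x-T)+B\big(S_\alpha(x)-S_\alpha(x-T)\big).
\end{aligned}
\end{equation}
This is the hypothesis of Lemma \ref{lem_index}(b) with $K=1+B/\eta$. Hence
$\alpha\leq\alpha_u(\cC)$, a contradiction.
\end{proof}

\begin{theorem}
\label{th_nec}
Let $\cP\neq\cQ$, and suppose that $\cC\otimes\cF$ is a catalyst for $(\cP,\cQ)$ for
some finitely supported $\cF$. Then $H_\alpha(\cP)>H_\alpha(\cQ)$ for all
$\alpha>\max\{\alpha_u(\cC),\alpha_c(\cQ)\}$.
\end{theorem}
\begin{proof}
Denote the maximum by $b$, and put $w=g*\nu_\cF$. Then $w*\nu_\cC\geq0$, and $w$ is
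continuous and not identically zero, by Lemma \ref{lem_g}(d). On $(b,\infty)$ the
transform $\widehat{w_-}$ is finite and $\widehat{w}=\widehat{g}\,\widehat{\nu}_\cF$.
It therefore suffices to show that $\widehat{w}>0$ there.

Suppose that $\widehat{w}(a)\leq0$ for some $a>b$. Then $\widehat{w_+}(a)<\infty$, so
$\widehat{w}(a)=0$ by Lemma \ref{lem_partial}. Let $u=w*e_a$. For $x\geq0$,
\begin{equation}
 u(x)=-\int_x^\infty w(y)e^{a(x-y)}\,dy\leq\int_x^\infty w_-(y)e^{a(x-y)}\,dy .
\end{equation}
Fix $\alpha\in(b,a)$. Exchanging the order of integration gives
$\widehat{u_+}(\alpha)\leq\widehat{w_-}(\alpha)/(a-\alpha)<\infty$. Since
$u*\nu_\cC=(w*\nu_\cC)*e_a\geq0$, Lemma \ref{lem_partial} yields
$\widehat{u}(\alpha)\geq0$. In particular, this transform converges absolutely.

Next consider
\begin{equation}
 v(x)=u(x)-e^au(x-1)=\big(w*(e_a\one_{[0,1)})\big)(x).
\end{equation}
Its transform converges absolutely at $\alpha$, and $v*\nu_\cC\geq0$. By Lemma
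\ref{lem_partial} once more,
\begin{equation}
 0\leq\widehat{v}(\alpha)=(1-e^{a-\alpha})\,\widehat{u}(\alpha).
\end{equation}
The factor in parentheses is negative, so $\widehat{u}(\alpha)=0$. This holds for all
$\alpha\in(b,a)$. By analyticity and the uniqueness theorem for Laplace transforms,
$u\equiv0$. Then $w=u'-au\equiv0$, a contradiction.
\end{proof}

In the other direction, all the inequalities of orders below $\alpha_u(\cC)$
disappear, provided that the tail of $\cQ$ is light enough.

\begin{theorem}
\label{th_suf}
Let $\alpha_c(\cQ)<\alpha_u(\cC)$, and suppose that $H_\alpha(\cP)>H_\alpha(\cQ)$ for
all $\alpha\geq\alpha_u(\cC)$. Then there is a finitely supported $\cF$ such that
$\cC\otimes\cF$ is a catalyst for $(\cP,\cQ)$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem_g}, $g$ is admissible on $(\alpha_c(\cQ),\infty)$. By Lemma
\ref{lem_compact}(b) we can choose $a$ with $\alpha_c(\cQ)<a<\alpha_u(\cC)$ such that
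$\widehat{g}>0$ on $[a,\infty)$.

\emph{Step 1: a multiplier with room for rounding.} For $0<h\leq\theta$ let
\begin{equation}
\label{eq_gh}
 g_h(x)=\min\{\lambda g(y): x\leq y\leq x+h,\ 1\leq\lambda\leq1+h\}.
\end{equation}
This function is continuous, zero on $(-\infty,0]$, positive on $(0,\theta)$, and at
least $-(1+h)W(x+h)$. So it is admissible on $[a,\infty)$. It increases to $g$ as
$h\downarrow0$. By Lemma \ref{lem_compact}(c) we can fix $h$ such that
$\widehat{g_h}>0$ on $[a,\infty)$. Lemma \ref{lem_mult} then gives $m$ with
$g_h*m\geq0$, where $\sigma\geq a$ and $\sigma$ is eventually equal to $a$.
Differentiating $m(x)e^{-ax}$ shows that
\begin{equation}
\label{eq_phi}
 m=e_a*\phi,\qquad \phi=\delta_0+(\sigma(x)-a)\,m(x)\,dx .
\end{equation}
The measure $\phi$ is positive and has compact support.

\emph{Step 2: the catalyst supplies the factor $e_a$.} Choose
$b\in(a,\alpha_u(\cC))$, and let $\kappa$ be the constant of Lemma \ref{lem_index}(a)
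for the exponent $b$. Take $T,L>0$ such that $\kappa e^{bT}\geq2$ and
$\kappa e^{bL}\geq2e^{aL}$. The function
\begin{equation}
 M(x)=N(x)-N(x-T)=(\one_{[0,T)}*\nu_\cC)(x)
\end{equation}
satisfies $N/2\leq M\leq N$. Hence
$M(x)\geq\frac{\kappa}{2}e^{bL}N(x-L)\geq e^{aL}M(x-L)$, that is,
\begin{equation}
 V(x):=M(x)-e^{aL}M(x-L)\geq0 .
\end{equation}
Let $\psi=(e_a\one_{[0,L)})*\one_{[0,T)}$, a nonnegative function with compact
support. Since $e_a\one_{[0,L)}=e_a-e^{aL}e_a(\,\cdot-L)$, we have
$\psi*\nu_\cC=e_a*V$. Let $\mu$ be the nonzero, compactly supported measure with
density $\phi*\psi$. By \eqref{eq_phi},
\begin{equation}
\label{eq_mu}
 g_h*\mu*\nu_\cC=g_h*\phi*e_a*V=(g_h*m)*V\geq0 .
\end{equation}

\emph{Step 3: rounding.} Let $E_i=[ih,(i+1)h)$, $i\geq0$. Only finitely many of the
numbers $\mu(E_i)$ are nonzero. Choose $K$ such that $K\mu(E_i)\geq1/h$ for each of
these, and put $r_i=\lceil K\mu(E_i)\rceil$. Then
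$K\mu(E_i)\leq r_i\leq(1+h)K\mu(E_i)$ for all $i$. For $y\in E_i$ the point $x-ih$
lies in $[x-y,x-y+h]$. So \eqref{eq_gh} gives
\begin{equation}
 r_i\,g(x-ih)\geq K\int_{E_i}g_h(x-y)\,\mu(dy)\qquad\text{for all }x .
\end{equation}
Thus $\nu=\sum_ir_i\delta_{ih}$ satisfies $g*\nu\geq K\,g_h*\mu$, and
$g*\nu*\nu_\cC\geq0$ by \eqref{eq_mu}. Let $\cF$ have $r_i$ masses proportional to
$e^{-ih}$ for each $i$. Then $\nu_\cF$ is a translate of $\nu$, and the claim follows
from Lemma \ref{lem_g}(a).
\end{proof}

The two theorems can also be read as a description of the tails that catalysts can
have, with no reference to $\cF$.

\begin{corollary}
\label{cor_tail}
Let $\cP\neq\cQ$ and $\alpha_c(\cQ)<\alpha_u(\cC)$. The pair $(\cP,\cQ)$ has a
catalyst $\cD$ with $d_n\asymp c_n$ if \eqref{eq_law} holds for all
$\alpha\geq\alpha_u(\cC)$, and only if it holds for all $\alpha>\alpha_u(\cC)$.
\end{corollary}
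\begin{proof}
Necessity follows from Theorem \ref{th_nec}, since $\alpha_u(\cD)=\alpha_u(\cC)$. For
sufficiency take $\cD=\cC\otimes\cF$ from Theorem \ref{th_suf}. If $\cF$ has $r$
masses, the largest being $f_1$, then $f_1c_n\leq d_n\leq f_1c_{\lceil n/r\rceil}$.
Finally, $c_{\lceil n/r\rceil}=O(c_n)$, because $nc_n^\alpha$ is almost increasing for
some $\alpha>0$.
\end{proof}

\par For distinct finitely supported $\cP,\cQ$ put
\begin{equation}
 \alpha_*(\cP,\cQ)=\sup\{\alpha>0:H_\alpha(\cP)\leq H_\alpha(\cQ)\}.
\end{equation}

\begin{example}
\label{ex_coin}
Let $\cP=(\frac12,\frac12)$ and $\cQ_t=(1-2t,t,t)$, $0<t<\frac13$. These pairs have
no finitely supported catalyst, since $\cQ_t$ has the larger support. Given
$a\in(0,1)$, choose $t$ with $H_a(\cQ_t)=\log2$. As $H_\alpha(\cQ_t)$ is strictly
decreasing in $\alpha$, we get $\alpha_*(\cP,\cQ_t)=a$. For instance, $a=\frac12$
corresponds to $\cQ_t=(\frac89,\frac1{18},\frac1{18})$. By Corollary \ref{cor_tail},
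this pair has a catalyst with masses $\asymp n^{-\beta}$ for every $\beta\in(1,2)$,
and for no $\beta>2$.
\end{example}

\par Let $\cK(\cC)$, the \emph{catalytic power} of $\cC$, be the set of pairs of
distinct finitely supported distributions for which $\cC\otimes\cF$ is a catalyst for
some finitely supported $\cF$.

\begin{theorem}
\label{th_order}
For every distribution $\cC$,
\begin{equation}
 \{(\cP,\cQ):\alpha_*(\cP,\cQ)<\alpha_u(\cC)\}\subseteq\cK(\cC)\subseteq
 \{(\cP,\cQ):\alpha_*(\cP,\cQ)\leq\alpha_u(\cC)\},
\end{equation}
and $\alpha_u(\cC)$ is the supremum of $\alpha_*$ over $\cK(\cC)$. If
$\alpha_u(\cC)<\alpha_u(\cD)$, then $\cK(\cC)$ is a proper subset of $\cK(\cD)$.
\end{theorem}
\begin{proof}
Here $\alpha_c(\cQ)=0$, so the two inclusions are Theorems \ref{th_suf} and
\ref{th_nec}. The other claims follow from them, because $\alpha_*$ takes every value
in $(0,1)$ by Example \ref{ex_coin}.
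\end{proof}

\section{The limiting cases $\alpha_u=1$ and $\alpha_u=0$}
\label{sec_limit}

Call $\cC$ \emph{universal} if $\cK(\cD)\subseteq\cK(\cC)$ for every distribution
$\cD$. When $\alpha_u(\cC)=1$, the order left undecided in the previous section is
covered by Proposition \ref{prop_cancel}, and we obtain an equivalence.

\begin{theorem}
\label{th_universal}
A distribution $\cC$ is universal if and only if $\alpha_u(\cC)=1$. For such a $\cC$,
and any $\cP\neq\cQ$ with $\alpha_c(\cQ)<1$, the following are equivalent:
\begin{itemize}
\item[(i)] $(\cP,\cQ)$ has a catalyst;
\item[(ii)] $H_\alpha(\cP)>H_\alpha(\cQ)$ for all $\alpha\in[1,\infty)$;
\item[(iii)] $\cC\otimes\cF$ is a catalyst for $(\cP,\cQ)$ for some finitely
supported $\cF$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $\alpha_u(\cC)=1$. Then (i) implies (ii) by Proposition \ref{prop_cancel}, (ii)
implies (iii) by Theorem \ref{th_suf}, and (iii) trivially implies (i). In
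particular, $\cC$ is universal. If $\alpha_u(\cC)<1$, then $\cK(\cC)$ is a proper
subset of $\cK(\cD)$ for any $\cD$ with $\alpha_u(\cD)=1$, by Theorem \ref{th_order}.
Such a $\cD$ exists by Example \ref{ex_regular}.
\end{proof}

Thus the distribution with $c_n\asymp n^{-1}\log^{-3}(n+1)$, which appears in
\cite{kss} as an example with $\cR(\cC)=[1,\infty)$, is universal, although its
Shannon entropy is finite.

\begin{remark}
The factor $\cF$ has to depend on the pair. In Example \ref{ex_coin}, let $t_0$ be
defined by $H(\cQ_{t_0})=\log2$. Each pair $(\cP,\cQ_t)$ with $t<t_0$ has a catalyst.
A common catalyst $\cD$ would also serve $(\cP,\cQ_{t_0})$, since
$G_{\cQ_t\otimes\cD}(x)$ is continuous in $t$, and this contradicts Proposition
\ref{prop_cancel}.
\end{remark}

\par At the other end, call $\cC$ \emph{useless} if every pair in $\cK(\cC)$ already
has a finitely supported catalyst. The following simple observation is in the spirit
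of the bounds on ratios of consecutive masses of finite catalysts in \cite{gg}.

\begin{proposition}
\label{prop_useless}
Every lacunary distribution is useless.
\end{proposition}
\begin{proof}
Let $(\cP,\cQ)\in\cK(\cC)$, and let $w=g*\nu_\cF$ satisfy $w*\nu_\cC\geq0$. Since
$\cP$, $\cQ$ and $\cF$ are finitely supported, $w$ is constant on some half-line
$[T,\infty)$. Choose $n$ with $x_{n+1}>x_n+T$, and let
$\nu=\sum_{i\leq n}\delta_{x_i}$. The function $w*\nu$ agrees with $w*\nu_\cC$ on
$(-\infty,x_n+T]$ and is constant afterwards, so it is nonnegative. Hence the product
of $\cF$ with the normalized first $n$ masses of $\cC$ is a catalyst.
\end{proof}

\begin{remark}
In the total variation topology, the sets $\{\cC:H(\cC)>K\}$ are open and dense by
\cite[Section 3]{kss}. The sets $\{\cC:c_n>Kc_{n+1}\text{ for some }n\}$ are open as
well, and they contain all finitely supported distributions. A generic distribution
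in the sense of Baire therefore has the largest possible critical exponent,
$\alpha_c=1$, and is nevertheless useless.
\end{remark}

\par By additivity of R\'enyi entropy, the critical exponent of a product is the
larger of the critical exponents of the factors. Catalytic power behaves quite
differently.

\begin{theorem}
\label{th_super}
There are useless distributions $\cC_1,\cC_2$ with finite Shannon entropy such that
$\cC_1\otimes\cC_2$ is universal.
\end{theorem}
\begin{proof}
For $k\geq0$ let $r_k=\lceil2^k(k+1)^{-3}\rceil$, so that $r_0=1$ and
$r_k\asymp2^k(k+1)^{-3}$. Let $E_1$ consist of $0$ and the integers in the intervals
$[2^i,2^{i+1})$ with $i\geq0$ even. Define $E_2$ in the same way with $i$ odd. Let
$\cC_l$ have $r_k$ masses proportional to $2^{-k}$ for each $k\in E_l$. Both
distributions have finite entropy, because $\sum_kkr_k2^{-k}<\infty$. Both are
lacunary, and hence useless.

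The product has $s_k$ masses proportional to $2^{-k}$, where $s_k$ is the sum of
$r_ir_{i'}$ over $i\in E_1$, $i'\in E_2$ with $i+i'=k$. Every $k$ belongs to $E_1$ or
$E_2$, and $0$ belongs to both, so
\begin{equation}
 r_k\leq s_k\leq\sum_{i=0}^kr_ir_{k-i}=O\big(2^k(k+1)^{-3}\big).
\end{equation}
If the $n$th largest mass of the product is proportional to $2^{-k}$, it follows that
$n\asymp2^k(k+1)^{-3}$. This mass is therefore $\asymp n^{-1}\log^{-3}(n+1)$. So
$\alpha_u(\cC_1\otimes\cC_2)=1$, and Theorem \ref{th_universal} applies.
\end{proof}

\section{Region of convergence of a catalyst}
\label{sec_region}

Finally, suppose that we may design the catalyst for the pair, and that only its
region of convergence is prescribed. Then exactly the inequalities in that region are
required, and the endpoint is decided as well.

\begin{theorem}
\label{th_region}
Let $\cP\neq\cQ$.
\begin{itemize}
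\item[(a)] Let $I\subseteq\cR(\cQ)$ be of the form $(a,\infty)$ with $0\leq a<1$, or
$[a,\infty)$ with $0<a<1$. Then $(\cP,\cQ)$ has a catalyst $\cC$ with $\cR(\cC)=I$ if
and only if \eqref{eq_law} holds for all $\alpha\in I$.
\item[(b)] If $H(\cQ)<\infty$, then $(\cP,\cQ)$ has a catalyst if and only if
\eqref{eq_law} holds for all $\alpha\in I=[1,\infty)$.
\end{itemize}
\end{theorem}
\begin{proof}
Necessity is Proposition \ref{prop_cancel}. For sufficiency we treat both parts at
once, with $a=1$ in (b). By Lemma \ref{lem_g}, $g$ is admissible on $I$, and
$\widehat{g}>0$ and $\widehat{W}<\infty$ on $I$. Put $\chi=\one_{[\theta,2\theta)}$
and
\begin{equation}
\label{eq_rho}
 \rho_J=\sum_{i\geq J}W\big((i+2)\theta\big)\,\delta_{i\theta},\qquad\text{so that}
 \qquad \chi*\rho_J\geq W\one_{[(J+1)\theta,\infty)} .
\end{equation}
Since $W$ is monotone, $\widehat{\rho_J}(\alpha)$ is finite for $\alpha\in I$ and
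tends to $0$ as $J\to\infty$.

\emph{Step 1.} We find a measure $\mu$ that dominates Lebesgue measure on
$[0,\infty)$ and satisfies $g*\mu\geq0$ and $\widehat{\mu}<\infty$ on $I$. If $I$ is
open, take $\mu=m\,dx$ from Lemma \ref{lem_mult}.

Let $I=[a,\infty)$. The functions $g_+\one_{[0,k\theta)}-g_--\chi/k$ are admissible
on $I$ and increase to $g$. By Lemma \ref{lem_compact}(c), fix $k$ for which the
transform is positive on $I$. Next fix $J\geq1$ such that $\rho=k\rho_J$ has
$\widehat{\rho}(a)<1$, and let
\begin{equation}
 w=g_+\one_{[0,k\theta)}-g_-\one_{[0,(J+1)\theta)}-\chi/k .
\end{equation}
This function has compact support and $\widehat{w}>0$ on $I$, hence also on
$[a',\infty)$ for some $a'\in(0,a)$. Lemma \ref{lem_mult} gives $m\geq\one_{[0,\infty)}$
with $w*m\geq0$ and $\widehat{m}(a)<\infty$. By \eqref{eq_rho},
\begin{equation}
 g\geq w+(\chi-\chi*\rho)/k .
\end{equation}
The measure $\tau=\delta_0+\rho+\rho*\rho+\cdots$ has $\widehat{\tau}(a)<\infty$, and
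$(\chi-\chi*\rho)*\tau=\chi$. Therefore
$g*m*\tau\geq(w*m)*\tau+(\chi*m)/k\geq0$, and we take $\mu=(m*\tau)\,dx$.

\emph{Step 2.} Since $g\geq0$ on $[0,2\theta]$, we have $g*\mu\geq\eta\chi$ with
$\eta=\int_0^\theta g>0$. So $\mu'=\eta^{-1}\mu*\rho_0$ satisfies
$\widehat{\mu'}<\infty$ on $I$ and, by \eqref{eq_rho},
\begin{equation}
\label{eq_boost}
 g*\mu'\geq W\qquad\text{on }[\theta,\infty).
\end{equation}

\emph{Step 3.} Define an integer-valued measure $\nu$ by
$\nu[0,y]=\lfloor\mu'[0,y]\rfloor+1$ for $y\geq0$. Then
$D(y)=\nu[0,y]-\mu'[0,y]$ lies in $(0,1]$, so $\widehat{\nu}\leq\widehat{\mu'}+1<\infty$
on $I$. By Lemma \ref{lem_g}(b), $g'\geq-W'$ almost everywhere on $[0,\infty)$, and
hence
\begin{equation}
 g*\nu(x)-g*\mu'(x)=\int_0^xg'(y)D(x-y)\,dy\geq-\int_0^xW'(y)\,dy\geq-W(x).
\end{equation}
With \eqref{eq_boost} this gives $g*\nu\geq0$ on $[\theta,\infty)$. The same is true
below $\theta$, where $g$ is nonnegative.

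As $1\in I$, the measure $\nu$ is a translate of $\nu_{\cC'}$ for a catalyst $\cC'$.
This proves (b). In case (a) we have $I\subseteq\cR(\cC')$. Take $\cD$ with
$\cR(\cD)=I$ from \cite[Section 2]{kss}. Then $\cC=\cC'\otimes\cD$ is again a
catalyst, and $\cR(\cC)=\cR(\cC')\cap\cR(\cD)=I$.
\end{proof}

\begin{example}
Let $(\cP,\cQ)$ be a finitely supported pair with $a=\alpha_*(\cP,\cQ)\in(0,1)$, so
that $H_a(\cP)=H_a(\cQ)$. By Theorem \ref{th_region} it has a catalyst $\cC$ with
$\cR(\cC)=(a,\infty)$. Then $\alpha_u(\cC)\leq\alpha_c(\cC)=a$, and Theorem
\ref{th_order} forces $\alpha_u(\cC)=a$. On the other hand, let
$d_n\asymp n^{-1/a}\log^{-2/a}(n+1)$. Then $\alpha_u(\cD)=a$ and
$\sum_nd_n^a<\infty$, so $(\cP,\cQ)\notin\cK(\cD)$ by Proposition \ref{prop_cancel}.
Thus the value of $\alpha_u$ does not determine whether the inequality of order
$\alpha_u$ is needed.
\end{example}

\section{Conclusions}

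We have determined, up to the single order $\alpha_u(\cC)$, which R\'enyi
inequalities a given distribution $\cC$ removes when it is combined with finitely
supported catalysts, for all pairs with $\alpha_c(\cQ)<\alpha_u(\cC)$. Divergence of
$H_\alpha(\cC)$ is not enough to remove the inequality of order $\alpha$: the series
has to diverge at a uniform rate along the whole tail. The region of convergence
describes the best that a catalyst with that region can do (Theorem \ref{th_region}),
whereas $\alpha_u$ describes what a particular one does (Theorem \ref{th_order}).
Theorem \ref{th_super} shows how far apart the two can be. We have not characterized
the boundary case $\alpha_*(\cP,\cQ)=\alpha_u(\cC)<1$ in terms of $\cC$. Nor do we
have a criterion for a given $\cC$ when $\alpha_c(\cQ)\geq\alpha_u(\cC)$, or for the
existence of a catalyst when $H(\cQ)=\infty$.

\end{document}
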